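# Certificate Size versus Hypothesis Size for Horn Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the size of certificates for Horn CNF depends on the number of clauses allowed in a hypothesis. Let targets have $m$ clauses over $n$ variables, let hypotheses have $p$ clauses, and put $\nu=\min\{m,n\}$. Arias, Feigelson, Khardon and Servedio constructed certificates of size $O(m^2)$ for $p=m(n+1)$. We construct certificates of size $O(m^2)\,2^{O(m\nu/p)}$ for every $p\ge m$. We also prove a matching lower bound $\Omega(m^2)\,2^{\Omega(m\nu/p)}$ when $p$ is polynomial in $m$ and $m\le 2^{n^\varepsilon}$, for a constant $\varepsilon>0$. With no restriction on $m$ and $n$, we show that polynomial certificates exist exactly when $p=\Omega(m\nu/\log(mn))$. Strongly proper learning of Horn CNF therefore needs more than polynomially many queries, and in fact exponentially many. The lower bound also closes the gap between $\Omega(mn)$ and $O(m^2)$ left by Arias et al., throughout the range $n\le m\le 2^{n^\varepsilon}$.

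## 1 Introduction

We study exact learning of Horn expressions from membership and equivalence queries (Angluin, 1988). The algorithm of Angluin, Frazier, and Pitt (1992) learns this class in polynomial time. Its hypotheses are Horn expressions, but for a target with $m$ clauses over $n$ variables their size is only bounded by about $mn$ clauses. We ask how much of this expansion is needed, and what it costs to reduce it.

When running time is ignored, this is a question about *certificates* (Hegedűs, 1995; Hellerstein et al., 1996). Hypotheses with $p$ clauses permit learning from polynomially many queries exactly when every function that needs more than $p$ Horn clauses has a small set of assignments on which it differs from each Horn CNF with $m$ clauses.

Arias, Feigelson, Khardon, and Servedio (2004, Theorem 5.1) constructed such sets, of size $\binom{m+2}{2}$, for $p=m(n+1)$. Their lower bounds are $\binom{m+2}{2}$ for $m\le p<n$, and $\Omega(mn)$ for $p=m>n$. They left open both the gap between $mn$ and $m^2$ and the problem of lower bounds for larger $p$. Arias and Balcázar (2008; 2009) later removed the expansion when size is measured in *implications*, which may have any number of consequents. An implication can stand for $n$ clauses, so in terms of clauses their construction still loses a factor of order $n$. To our knowledge, it has remained open whether polynomial certificates exist with $p=m$ when clauses are counted.

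This paper gives the trade-off between the two parameters. Write $CS(m,n,p)$ for the optimal certificate size and $\nu=\min\{m,n\}$. We prove that for an absolute constant $c>0$,

$$c\,m^2\,2^{\,c\,m\nu/p}\ \le\ CS(m,n,p)\ \le\ 2m^2\,2^{\,4m\nu/p}.$$

The upper bound holds for all $p\ge m\ge2$. It comes from a family of constructions whose first member already implies the theorem of Arias et al. The lower bound holds when $m$ is large, $m\le 2^{n^\varepsilon}$, and $p$ is at most any fixed polynomial in $m$.

A second form of the lower bound has a wider range. It shows that the least hypothesis size with polynomial certificates is $\Theta(m+m\nu/\log(mn))$. Thus for $m\ge n$ a logarithmic factor can be removed from the known expansion, and no more.

Our hard functions also settle a related question. Čepek, Kučera, and Savický (2010) studied a lower bound $ess(f)$ on the CNF size of a function $f$. Hellerstein and Kletenik (2013) showed that for Horn functions the largest ratio between CNF size and $ess(f)$ lies between $\Omega(\sqrt n)$ and $n$. We show that it is $\Theta(n)$.

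Several earlier ideas enter the proofs. The upper bound uses pairwise intersections of negative examples, as Arias et al. do, and it uses the kind of saturation that underlies the basis of Guigues and Duquenne (1986). The new step is to group consequents into blocks, and to convert any expression that agrees with $f$ on the certificate into a representation of $f$ at the cost of one block per clause. In the lower bound, many antecedents imply one set of variables that is expensive to derive, as in the amplification clauses of Hellerstein and Kletenik (2013). We combine this with sparse parity checks (Gallager, 1963) and with the bias reduction of Naor and Naor (1993).

## 2 Preliminaries

### 2.1 Horn Expressions

Let $V$ be a set of $n\ge1$ variables. We identify an assignment with the set of variables that it makes true. A *Horn clause* has the form $A\to b$, where the *antecedent* $A$ is a subset of $V$ and the *consequent* $b$ is a variable or `false`. An assignment $x$ falsifies this clause iff $A\subseteq x$ and $b\notin x$. Consequently:

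$$\text{if $x$ and $x'$ falsify a Horn clause, so does every $y$ with } x\cap x'\subseteq y\subseteq x'. \tag{1}$$

A *Horn CNF* is a conjunction of Horn clauses. The size $|f|$ of a boolean function $f$ is the least number of clauses in a Horn CNF for $f$, and is $\infty$ if there is none. A *model* of $f$ is a satisfying assignment. A function is Horn iff the intersection of any two of its models is a model (McKinsey, 1943).

For a Horn function $f$, the *closure* $\mathrm{cl}(x)$ is the least model of $f$ that contains $x$. If no model contains $x$ we put $\mathrm{cl}(x)=\top$, where the symbol $\top$ is regarded as strictly containing every subset of $V$. Closure is monotone. If $\mathrm{cl}(x)=\top$ then $f$ implies $x\to\texttt{false}$. Otherwise $f$ implies $x\to b$ for every $b\in\mathrm{cl}(x)$.

Throughout, $p\ge m\ge 2$ are integers, $\nu=\min\{m,n\}$, $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

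### 2.2 Queries and Certificates

**Definition 2.1** *A set $Q$ of assignments is an $m$-certificate for a boolean function $f$ if no Horn CNF with at most $m$ clauses agrees with $f$ on $Q$. We let $CS(m,n,p)$ be the least $q$ such that every $f$ on $n$ variables with $|f|>p$ has an $m$-certificate of size at most $q$.*

Clearly $CS(m,n,p)$ is nonincreasing in $p$.

A membership query returns the value of the target on a chosen assignment. An equivalence query presents a hypothesis, and returns either `Yes` or an assignment on which hypothesis and target differ. Let $QC(m,n,p)$ be the least worst-case number of queries with which a deterministic learner obtains `Yes`, when targets are Horn CNFs with at most $m$ clauses and hypotheses are Horn CNFs with at most $p$ clauses. Learning with $p=m$ is called *strongly proper*. There are $2^{O(mn)}$ targets, so the general relation between certificates and queries reads as follows.

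**Theorem 2.1 (Hegedűs, 1995; Hellerstein et al., 1996)**
$$CS(m,n,p)\le QC(m,n,p)\le O(mn)\cdot CS(m,n,p).$$

## 3 Minimal gaps

In this section $f$ is a fixed Horn function. We show that either $f$ has a certificate of quadratic size, or $f$ can be described with few antecedents and few consequents.

**Definition 3.1** *Let $h$ be a Horn CNF implied by $f$. A* gap *of $h$ is a model of $h$ that is not a model of $f$. A gap is* minimal *if none of its proper subsets is a gap.*

**Lemma 3.1** *Let $z$ be a minimal gap of $h$, and let $z'$ be a model of $h$ with $z\not\subseteq z'$. Then $z\cap z'$ is a model of $f$.*

**Proof:** It is a model of $h$ and a proper subset of $z$. ■

The next lemma is essentially the certificate of Arias and Balcázar (2008; 2009) for implicational size. We include a proof for completeness.

**Lemma 3.2** *Either $f$ has an $m$-certificate of size at most $\binom{m+2}{2}$, or there are at most $m$ sets $P_1,P_2,\dots$ such that every non-model $z$ of $f$ satisfies $P_i\subseteq z$ and $\mathrm{cl}(P_i)\not\subseteq z$ for some $i$.*

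**Proof:** Let $h_0$ be the empty conjunction. As long as $h_{i-1}$ has a gap, choose a minimal gap $P_i$. Form $h_i$ from $h_{i-1}$ by adding $P_i\to\texttt{false}$ if $\mathrm{cl}(P_i)=\top$, and otherwise by adding $P_i\to b$ for all $b\in\mathrm{cl}(P_i)$. If this stops within $m$ steps, the final expression is equivalent to $f$ and the second alternative holds.

Otherwise consider $1\le i<j\le m+1$. The set $P_j$ is a model of $h_i$. If $P_i\not\subseteq P_j$, put $y_{ij}=P_i\cap P_j$, which is a model of $f$ by Lemma 3.1. If $P_i\subseteq P_j$, then $\mathrm{cl}(P_i)\subseteq P_j$, and we put $y_{ij}=\mathrm{cl}(P_i)$. In both cases $y_{ij}$ is a model of $f$ with $P_i\cap P_j\subseteq y_{ij}\subseteq P_j$.

Suppose a Horn CNF agrees with $f$ on all the $P_i$ and $y_{ij}$. Each $P_i$ falsifies one of its clauses, and by (1) these $m+1$ clauses are distinct. So these assignments form an $m$-certificate, of size at most $m+1+\binom{m+1}{2}=\binom{m+2}{2}$. ■

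Let $H$ be the set of variables $b$ for which there is a model $y$ of $f$ such that $y\setminus\{b\}$ is not a model.

**Lemma 3.3** *If $\mathrm{cl}(x)\ne\top$ then $\mathrm{cl}(x)\setminus x\subseteq H$. If $|H|>m$ then $f$ has an $m$-certificate of size at most $2m+2\le\binom{m+2}{2}$.*

**Proof:** For $b\in\mathrm{cl}(x)\setminus x$, the set $\mathrm{cl}(x)\setminus\{b\}$ contains $x$ and is smaller than $\mathrm{cl}(x)$. So it is not a model, and $b\in H$.

For the second claim, take a pair $y,\ y\setminus\{b\}$ as above for each of $m+1$ variables $b\in H$. A Horn clause that is satisfied by $y$ and falsified by $y\setminus\{b\}$ has consequent $b$. Agreement with $f$ on these pairs therefore requires $m+1$ clauses. ■

## 4 Certificates for Horn CNF

Fix an integer $k\ge1$ and put $M=(2^k-1)m$. Suppose that $f$ is Horn, that it has sets $P_i$ as in the second alternative of Lemma 3.2, and that $|H|\le m$. Then $|H|\le\nu$, and we split $H$ into *blocks* $B_1,\dots,B_k$, possibly empty, of size at most $\lceil\nu/k\rceil$. For $J\subseteq[k]$ write $B_J=\bigcup_{j\in J}B_j$.

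**Definition 4.1** *Let $A\subseteq V$. If $\mathrm{cl}(A)=\top$, the only* packet *at $A$ is the clause $A\to\texttt{false}$. Otherwise, for each $j\in[k]$, the conjunction of the clauses $A\to b$ with $b\in\mathrm{cl}(A)\cap B_j$ is a packet at $A$.*

Every packet is implied by $f$ and has at most $\lceil\nu/k\rceil$ clauses. We show that all conjunctions of packets draw their minimal gaps from one short list.

Let $C$ be a model of $f$ or the symbol $\top$. Let $f_{<C}$ be the conjunction of all clauses $A\to b$ with $\mathrm{cl}(A)\subsetneq C$ and $b\in\mathrm{cl}(A)$. No such clause has consequent `false`. So every $x$ has a least superset that satisfies $f_{<C}$, which we denote by $\mathrm{sat}_C(x)$.

Put $C_i=\mathrm{cl}(P_i)$, and let $N$ consist of the following assignments:

- $\mathrm{sat}_\top(P_i)$, for each $i$ with $C_i=\top$;
- $\mathrm{sat}_{C_i}\big(P_i\cup(C_i\cap B_J)\big)$, for each $i$ with $C_i\neq\top$ and each $J\subsetneq[k]$.

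Then $|N|\le M$.

**Lemma 4.1** *Let $h$ be a conjunction of packets and let $z$ be a minimal gap of $h$. Then $z\in N$, and $\mathrm{cl}(z)=C_i$ for some $i$.*

**Proof:** Let $C=\mathrm{cl}(z)$. We first show that $z$ satisfies $f_{<C}$. Suppose $z$ falsifies $A\to b$, where $b\in\mathrm{cl}(A)\subsetneq C$. Then $z\cap\mathrm{cl}(A)$ also falsifies this clause, so it is not a model of $f$. Since $\mathrm{cl}(A)$ is a model of $h$, Lemma 3.1 gives $z\subseteq\mathrm{cl}(A)$. Hence $C\subseteq\mathrm{cl}(A)$, a contradiction.

Choose $i$ with $P_i\subseteq z$ and $C_i\not\subseteq z$. By monotonicity $C_i\subseteq C$. If this inclusion were strict, $z$ would falsify a clause of $f_{<C}$ with antecedent $P_i$. Thus $C_i=C$.

If $C=\top$, let $u=\mathrm{sat}_\top(P_i)$. Otherwise let
$$J=\{j: C\cap B_j\subseteq z\},\qquad u=\mathrm{sat}_C\big(P_i\cup(C\cap B_J)\big).$$
Here $J\ne[k]$, because $C\setminus z$ is a nonempty subset of $H$ by Lemma 3.3. In both cases $u\in N$. Also $u\subseteq z$, since $z$ satisfies $f_{<C}$ and contains the set being saturated. The set $u$ contains $P_i$ but not $C_i$, so it is not a model of $f$.

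It remains to show that $u$ satisfies $h$, for then $u$ is a gap and minimality gives $u=z$. Only packets at sets $A\subseteq u$ need checking, and for these $\mathrm{cl}(A)\subseteq C$. If $\mathrm{cl}(A)\subsetneq C$, the packet is part of $f_{<C}$ and $u$ satisfies it. Suppose $\mathrm{cl}(A)=C$. The set $z$ contains $A$ and satisfies the packet. So the packet is not $A\to\texttt{false}$, and its set of consequents $C\cap B_j$ lies in $z$. Hence $j\in J$ and $C\cap B_j\subseteq u$. ■

**Theorem 4.2** *For every integer $k\ge1$, Horn CNFs have certificates with*
$$p=m\left\lceil\frac{\min\{m,n\}}{k}\right\rceil\qquad\text{and}\qquad CS(m,n,p)\le\binom{(2^k-1)m+2}{2}.$$

**Proof:** Let $|f|>p$. There are three cases.

*Case 1.* $f$ is not Horn. Two models whose intersection is not a model, together with that intersection, form a certificate of size 3.

*Case 2.* $f$ is Horn and has an $m$-certificate of size at most $\binom{m+2}{2}$. This suffices, since $m\le M$.

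*Case 3.* $f$ is Horn and has no such certificate. By Lemmas 3.2 and 3.3, the assumptions at the start of this section hold. Let
$$Q=N\ \cup\ \{z\cap z' : z,z'\in N\}\ \cup\ \{C_i: C_i\ne\top\}.$$
Then $|Q|\le M+\binom M2+m\le\binom{M+2}{2}$. Suppose that a Horn CNF $g$ with at most $m$ clauses agrees with $f$ on $Q$. We use $g$ to write $f$ as a conjunction of at most $m$ packets, which contradicts $|f|>p$.

Let $h_0$ be the empty conjunction. As long as $h_{t-1}$ has a gap, choose a minimal gap $z_t$. By Lemma 4.1 we have $z_t\in N$, so $z_t$ falsifies some clause $\varphi_t$ of $g$. Let $b_t$ be the consequent of $\varphi_t$. We form $h_t$ by adding one packet at $z_t$.

- If $\mathrm{cl}(z_t)=\top$, add $z_t\to\texttt{false}$.
- Otherwise $\mathrm{cl}(z_t)$ lies in $Q$ by Lemma 4.1, so it satisfies $g$. It contains the antecedent of $\varphi_t$, and therefore $b_t\in\mathrm{cl}(z_t)\setminus z_t\subseteq H$. Add the packet at $z_t$ for the block containing $b_t$. This packet includes the clause $z_t\to b_t$.

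We claim that the clauses $\varphi_t$ are distinct. Suppose $\varphi_s=\varphi_t$ with $s<t$. The set $z_t$ satisfies the packet added at step $s$, and $b_s=b_t\notin z_t$. Hence $z_s\not\subseteq z_t$. By Lemma 3.1, applied to $h_{s-1}$, the set $z_s\cap z_t$ is a model of $f$. It belongs to $Q$, and by (1) it falsifies $\varphi_s$. This contradicts the agreement of $g$ and $f$ on $Q$.

The process therefore stops within $m$ steps. Its final expression is implied by $f$ and has no gap, so it is equivalent to $f$. ■

**Remark 4.1** For $k=1$ the certificate size is $\binom{m+1}{2}+m+1$, as in Theorem 5.1 of Arias et al. (2004), while $p$ drops from $m(n+1)$ to $m\nu$. For any fixed $\eta>0$, the choice $k=\lceil(\eta/2)\log m\rceil$ gives size $O(m^{2+\eta})$ with $p=O(m+m\nu/\log m)$.

**Corollary 4.3** *For all $p\ge m$ we have $CS(m,n,p)\le 2m^2\,2^{4m\nu/p}$.*

**Proof:** Let $u=\lfloor p/m\rfloor\ge p/(2m)$ and $k=\lceil\nu/u\rceil\le 2m\nu/p+1$. Then $m\lceil\nu/k\rceil\le mu\le p$. Since $M+2\le 2^km$, Theorem 4.2 bounds $CS(m,n,p)$ by $4^km^2/2$. ■

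## 5 Horn expressions from parity checks

The lower bound uses two auxiliary expressions. The first accounts for the exponential factor, and the second for the factor $m^2$. From now on $\delta=1/1000$.

Given a list of subsets of $[\ell]$, called *checks*, say that $K\subseteq[\ell]$ is *stable* if no check has exactly one element outside $K$. The following lemma records standard properties of the random construction of Gallager (1963).

**Lemma 5.1** *For every positive multiple $\ell$ of 8 there is a list of $\ell/2$ checks of size 8 such that:*

*(a) every stable set other than $[\ell]$ misses more than $\delta\ell$ elements;*

*(b) every set with fewer than $\ell/2$ elements lies in a stable set other than $[\ell]$.*

**Proof:** Take as checks the parts of four independent uniformly random partitions of $[\ell]$ into sets of size 8. Fix a set $S$ of size $s$, where $1\le s\le\delta\ell$. If its complement is stable, then in each partition $S$ lies in a union of $j=\lfloor s/2\rfloor$ parts. This is impossible for $s=1$. For $s\ge2$, its probability for one partition is at most
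$$\binom{\ell/8}{j}\left(\frac{8j}{\ell}\right)^s\le\left(\frac{e\ell}{4s}\right)^{s/2}\left(\frac{4s}{\ell}\right)^s=\left(\frac{4es}{\ell}\right)^{s/2}.$$
So (a) fails with probability at most
$$\sum_{1\le s\le\delta\ell}\left(\frac{e\ell}{s}\right)^s\left(\frac{4es}{\ell}\right)^{2s}\le\sum_{s\ge1}(16e^3\delta)^s\le\sum_{s\ge1}3^{-s}<1.$$

For (b), start from the given set. While some check has exactly one element outside the current set, add that element. Each check is used at most once, so the resulting stable set has fewer than $\ell/2+\ell/2$ elements. ■

Let $\Psi$ be the Horn CNF on a set $Y$ of $\ell$ variables, identified with $[\ell]$, in which any seven elements of a check imply the eighth. It has at most $4\ell$ clauses, and its models are the stable sets.

The models of the second expression are of two kinds, *full* and *partial*. A *separator* for a set $R$ of partial models is a family $\mathcal T$ of sets of variables such that every full model contains a member of $\mathcal T$ and no element of $R$ does.

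**Lemma 5.2** *There is a constant $\gamma\ge1$ with the following property. For all integers $d\ge1$ and $a\ge2$ there is a Horn CNF $\Gamma$, with at most $da^\gamma$ variables and at most $da^\gamma$ clauses, whose models can be divided into full and partial ones so that:*

*(a) there are $2^d$ full models, all of the same cardinality, and no partial model contains a full one;*

*(b) if $1\le q\le4^a$, every set of at most $q$ partial models has a separator with at most $13\sqrt q$ members.*

**Proof:** Let $L=8\lceil d/4\rceil$, so that $2d\le L\le8d$, and take checks on $[L]$ from Lemma 5.1. The words of $\mathbb F_2^L$ that sum to zero on every check form a space of dimension at least $L/2\ge d$. Requiring a coordinate to vanish lowers the dimension by at most one, and requiring all of them to vanish lowers it to zero. So for some $I\subseteq[L]$, those of these words that vanish on $I$ form a space $W$ of dimension exactly $d$.

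Next choose $aL$ subsets of $[L]$, called *windows*. Each is the set of outcomes of $\beta=\lceil\ln(6a)/\delta\rceil$ uniform draws from $[L]$, all draws being independent. A window lies inside a given stable set $K\neq[L]$ with probability at most $(1-\delta)^\beta\le1/(6a)$. Since
$$2^L\binom{aL}{L}(6a)^{-L}\le(2e/6)^L<1,$$
we can fix the windows so that every stable $K\ne[L]$ contains fewer than $L$ of them, counted with multiplicity.

Let $\Lambda$ consist of all singletons of $[L]$ and all subsets of windows. There is a variable $x_{S,\sigma}$ for each $S\in\Lambda$ and $\sigma\in\mathbb F_2$. It is intended to say that the coordinates in $S$ sum to $\sigma$. The clauses of $\Gamma$ are:

1. $x_{S,0}\,x_{S,1}\to\texttt{false}$, for $S\in\Lambda$;
2. $x_{S,\sigma}\,x_{S',\sigma'}\to x_{S\triangle S',\,\sigma+\sigma'}$, for subsets $S,S'$ of a common window and all $\sigma,\sigma'$;
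3. $\{x_{\{j\},\sigma_j}:j\in D\setminus\{i\}\}\to x_{\{i\},\,\sum_j\sigma_j}$, for each check $D$, each $i\in D$, and each choice of the seven values $\sigma_j$;
4. $x_{\{i\},1}\to\texttt{false}$, for $i\in I$.

There are $O(aL4^\beta)$ variables and clauses. Since $4^\beta$ is polynomial in $a$ and $a\ge2$, this is at most $da^\gamma$ for an absolute constant $\gamma$.

For $w\in W$ write $w(S)=\sum_{i\in S}w_i$. The sets $F_w=\{x_{S,w(S)}:S\in\Lambda\}$ are distinct models of $\Gamma$, each of cardinality $|\Lambda|$. These are the full models.

Say that a model $z$ *knows* $S$ if it contains $x_{S,0}$ or $x_{S,1}$. Suppose $z$ knows all singletons. By the clauses of types 1, 3 and 4, their values form a word $w\in W$. Type 2 then gives $F_w\subseteq z$, and type 1 gives $z=F_w$. A model that contains a full model knows all singletons, so (a) follows.

Now let $z$ be partial. The set $K$ of those $i$ for which $z$ knows $\{i\}$ differs from $[L]$, and it is stable by type 3. Consider a window not contained in $K$. Its known subsets are closed under symmetric difference by type 2, and they omit a singleton. So they form either the empty family or a proper subspace, and at most half of the subsets of this window are known. Draw $S$ by choosing a uniform window and then a uniform subset of it. Then
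$$\Pr[z\text{ knows }S]\le\frac1a+\frac12\left(1-\frac1a\right)=\frac12\left(1+\frac1a\right)=:\theta\le\frac34.$$

To prove (b), let $R$ be a set of at most $q$ partial models. Draw $S_1,S_2,\dots$ independently in this way. For a binary string $\sigma$ of length $t\ge0$ let $T_\sigma=\{x_{S_j,\sigma_j}:j\le t\}$. Say that $z\in R$ *blocks* $\sigma$ if $T_\sigma\subseteq z$. By type 1, each $z$ blocks at most one string of length $t$, and it does so only if it knows $S_1,\dots,S_t$. The expected number of blocked strings of length $t$ is therefore at most $\min\{2^t,q\theta^t\}$.

Put $t_0=\lceil\log_4q\rceil\le a$. Then $\sqrt q\le2^{t_0}\le2\sqrt q$ and $\theta^{t_0}\le e/\sqrt q$. The expected total number of blocked strings is at most
$$2^{t_0}-1+\frac{q\theta^{t_0}}{1-\theta}\le(2+4e)\sqrt q-1\le13\sqrt q-1.$$
Fix a sequence for which the number is at most this bound.

The blocked strings form a finite set closed under prefixes. The unblocked strings all of whose proper prefixes are blocked are the leaves of the binary tree with these internal nodes, so there are at most $13\sqrt q$ of them. Let $\mathcal T$ consist of their sets $T_\sigma$. No element of $R$ contains a member of $\mathcal T$. For $w\in W$, the sequence $w(S_1),w(S_2),\dots$ has a shortest unblocked prefix $\sigma$, and $T_\sigma\subseteq F_w$. Thus $\mathcal T$ is a separator. ■

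## 6 Lower bounds on certificate size

Take $\Gamma$ on a set $X$ of variables and $\Psi$ on a disjoint set $Y$ of $\ell$ variables, and put $r=2^d$. Define
$$\hat f\ =\ \Gamma\ \wedge\ \Psi\ \wedge\bigwedge_{F\text{ full},\ y\in Y}(F\to y).$$
Any further variables are irrelevant to $\hat f$. By Lemma 5.2(a), a model $x$ of $\Gamma\wedge\Psi$ falsifies $\hat f$ exactly when $x\cap X$ is full and $Y\not\subseteq x$. We show that $\hat f$ needs many clauses, although on any small set it agrees with a short expression.

**Lemma 6.1** $|\hat f|\ge r\ell/2$.

**Proof:** Let $g$ be a Horn CNF for $\hat f$. For a full model $F$, let $g_F$ be the set of clauses of $g$ that are falsified by some $F\cup K$ with $K\subsetneq Y$ stable.

If $F\ne F'$, then $F\cap F'$ is a model of $\Gamma$ of smaller cardinality, so it is partial. Hence $(F\cup K)\cap(F'\cup K')$ is a model of $\hat f$ for all stable $K,K'$. By (1), the sets $g_F$ are pairwise disjoint.

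The antecedent of a clause in $g_F$ lies in $F\cup Y$, which is a model of $\hat f$. So its consequent lies in $F\cup Y$. The clause is falsified by a superset of $F$, so the consequent lies in $Y$.

If $|g_F|<\ell/2$, Lemma 5.1(b) gives a stable $K\subsetneq Y$ containing all these consequents. Then $F\cup K$ satisfies every clause in $g_F$, and by the definition of $g_F$ it satisfies the rest of $g$. But $F\cup K$ falsifies $\hat f$. Thus each of the $r$ sets $g_F$ has at least $\ell/2$ clauses. ■

**Lemma 6.2** *Let $Q$ be a set of $q\ge1$ assignments. Some Horn CNF that consists of $\Gamma\wedge\Psi$ and $E$ further clauses agrees with $\hat f$ on $Q$, where:*

*(a) $E\le r\,(1+\delta^{-1}\ln q)$;*

*(b) if $q\le4^a$, then $E\le rt+26\,\delta^{-1}\sqrt q\;e^{-\delta t/2}$ for every integer $t\ge0$.*

**Proof:** Let $Q_0$ be the set of $x\in Q$ that satisfy $\Gamma\wedge\Psi$ and do not contain $Y$. By Lemma 5.1(a), each of them misses more than a $\delta$ fraction of $Y$.

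Given a nonempty $Q_j\subseteq Q_0$, averaging yields a variable $y_{j+1}\in Y$ that is missing from at least a $\delta$ fraction of its elements. Put $Q_{j+1}=\{x\in Q_j:y_{j+1}\in x\}$. Thus $Q_j$ consists of the elements of $Q_0$ that contain $y_1,\dots,y_j$, and $|Q_j|\le(1-\delta)^jq$. The first index $s$ with $Q_s=\emptyset$ satisfies $s\le1+\delta^{-1}\ln q$.

For $0\le j<s$, let $\mathcal T_j$ be a smallest separator for the partial models among $\{x\cap X:x\in Q_j\}$. Define
$$g\ =\ \Gamma\ \wedge\ \Psi\ \wedge\ \bigwedge_{0\le j<s}\ \bigwedge_{T\in\mathcal T_j}\big(T\cup\{y_1,\dots,y_j\}\to y_{j+1}\big).$$

Let $x\in Q$. If $x$ falsifies $\Gamma\wedge\Psi$, it falsifies both $g$ and $\hat f$. If $x$ satisfies $\Gamma\wedge\Psi$ and contains $Y$, it satisfies both. Otherwise $x\in Q_0$, and there are two cases.

*Case 1.* $x\cap X$ is partial, so $x$ satisfies $\hat f$. If $x$ contains $y_1,\dots,y_j$, then $x\in Q_j$, and so $x$ contains no member of $\mathcal T_j$. Hence $x$ satisfies $g$.

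*Case 2.* $x\cap X$ is full, so $x$ falsifies $\hat f$. Take $j$ with $x\in Q_j\setminus Q_{j+1}$. Then $x$ contains $y_1,\dots,y_j$ and some $T\in\mathcal T_j$, but not $y_{j+1}$. Hence $x$ falsifies $g$.

It remains to count clauses. The full models themselves form a separator, so $|\mathcal T_j|\le r$, which gives (a). If $q\le 4^a$, Lemma 5.2(b) also gives
$$|\mathcal T_j|\le13\sqrt{|Q_j|}\le13\sqrt q\,(1-\delta)^{j/2}.$$
Use the first bound for $j<t$ and the second for $j\ge t$. Summing the geometric series, with $1-\sqrt{1-\delta}\ge\delta/2$, gives (b). ■

**Theorem 6.3** *There are absolute constants $c,\kappa>0$ such that for all $p\ge m\ge2$ and all $n$:*

*(a) if $\log p\le\nu/(2\log m)^\kappa$, then $CS(m,n,p)\ge c\,m^2\,2^{\,c\,m\nu/p}$;*

*(b) if $\log p\le\nu/2^\kappa$, then $CS(m,n,p)\ge c\,2^{\,c\,m\nu/p}$.*

**Proof:** Let $\kappa=\max\{7,2\gamma+2\}$ and $c=10^{-11}$. Either hypothesis implies $\nu\ge128$. Put $\ell=8\lfloor\nu/128\rfloor$, so that $\nu/32\le\ell\le\nu/16$. Let $d$ be the least positive integer for which $r=2^d$ satisfies $r\ell/2>p$. Then
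$$r\le4p/\ell\le128p/\nu\le p,$$
so $d\le\log p$. In part (a) take $a=\lceil2\log m\rceil\le(2\log m)^2$, and in part (b) take $a=2$. In both parts $da^\gamma\le\nu/4$.

With these choices $\hat f$ uses at most $\nu/4+\ell\le n$ variables, and $|\hat f|>p$ by Lemma 6.1. The expression $\Gamma\wedge\Psi$ has at most $\nu/4+4\ell\le m/2$ clauses.

Let $Q$ be an $m$-certificate for $\hat f$ and let $q=|Q|$, which is at least 1. The expression in Lemma 6.2 must have more than $m$ clauses, so $E>m/2$. Put
$$\lambda=\frac m{4r}\ge\frac{m\nu}{512\,p}.$$
Lemma 6.2(a) gives $1+\delta^{-1}\ln q>2\lambda$, that is,
$$q>e^{\delta(2\lambda-1)}. \tag{2}$$
This proves (b). For (a) we distinguish two cases.

*Case 1.* $q>4^a$. Then $\sqrt q>m^2$. Multiplying this by the square root of (2) gives $q>m^2e^{\delta(\lambda-1/2)}$.

*Case 2.* $q\le4^a$. Apply Lemma 6.2(b) with $t=\lfloor\lambda\rfloor$. Since $rt\le m/4$, we get $26\,\delta^{-1}\sqrt q\,e^{-\delta t/2}>m/4$.

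In both cases
$$q>(\delta/104)^2\,m^2\,e^{\delta(\lambda-1)}\ge c\,m^2\,2^{\,c\,m\nu/p}.\qquad■$$

Together with Corollary 4.3, this gives the trade-off. Let $\varepsilon=1/(\kappa+2)$.

**Corollary 6.4** *Fix $A\ge1$. For all sufficiently large $m$, all $n$ with $m\le2^{n^\varepsilon}$, and all $p$ with $m\le p\le m^A$,*
$$c\,m^2\,2^{\,c\,m\nu/p}\ \le\ CS(m,n,p)\ \le\ 2m^2\,2^{\,4m\nu/p}.$$
*In particular, if also $m\ge n$ and $p\ge mn$, then $CS(m,n,p)=\Theta(m^2)$.*

**Proof:** For large $m$ we have $(\log p)(2\log m)^\kappa\le(\log m)^{\kappa+2}\le\min\{m,n\}$. So Theorem 6.3(a) applies. ■

## 7 Consequences for learning and for CNF size

We first identify the hypothesis sizes that permit polynomial query complexity. No relation between $m$ and $n$ is assumed.

**Theorem 7.1** *For an integer-valued function $p(m,n)\ge m$ the following are equivalent:*

*(i) $CS(m,n,p(m,n))$ is bounded by a polynomial in $m$ and $n$;*

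*(ii) $QC(m,n,p(m,n))$ is bounded by a polynomial in $m$ and $n$;*

*(iii) there is $\eta>0$ such that $p(m,n)\ge\eta\,m\nu/\log(mn)$ for all $m\ge2$ and $n\ge1$.*

**Proof:** Statements (i) and (ii) are equivalent by Theorem 2.1. Under (iii), Corollary 4.3 bounds the certificate size by $2m^2(mn)^{4/\eta}$, which gives (i).

Assume (i), with bound $(mn)^A$. Fix $m,n$ and write $p=p(m,n)$. If $p\ge m\nu$, the inequality in (iii) holds with $\eta=1$. Otherwise $\log p\le\log(mn)$, and there are two possibilities.

If $\log p>\nu/2^\kappa$, then $p\ge m>2^{-\kappa}m\nu/\log(mn)$. If $\log p\le\nu/2^\kappa$, Theorem 6.3(b) gives $c\,2^{\,cm\nu/p}\le(mn)^A$, and hence
$$\frac{m\nu}p\le\frac{A+\log(1/c)}{c}\,\log(mn).$$
In each case the constant is independent of $m$ and $n$. ■

**Corollary 7.2** *Strongly proper learning of Horn CNFs with $n$ clauses over $n$ variables requires $2^{\Omega(n)}$ queries. For fixed $0<\alpha<1$, learning them with hypotheses of at most $n^{2-\alpha}$ clauses has query complexity $2^{\Theta(n^\alpha)}$.*

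**Proof:** Apply Corollary 6.4 and Theorem 2.1 with $m=n$. ■

Finally, let $ess(f)$ be the largest number of non-models of $f$ no two of which falsify a common clause implied by $f$. Hellerstein and Kletenik (2013) proved that the CNF size of a Horn function is at most $n\cdot ess(f)$. Their bound has the right order.

**Theorem 7.3** *For all sufficiently large $n$ there is a Horn function on $n$ variables with CNF size $\Omega(n^2)$ and $ess=O(n)$.*

**Proof:** Take $\hat f$ with $a=2$, $d=\lceil\log n\rceil$ and $\ell=8\lfloor n/16\rfloor$. For large $n$ it uses at most $n$ variables. The prime implicates of a Horn function are Horn clauses, so its CNF size equals $|\hat f|$. This is $\Omega(n^2)$ by Lemma 6.1.

Consider a set of non-models as in the definition of $ess$. Only $O(n)$ of them falsify $\Gamma\wedge\Psi$, since that expression has $O(n)$ clauses. By Lemma 5.1(a), each of the others falsifies more than $\delta\ell$ of the $r\ell$ clauses $F\to y$. No two falsify the same clause, so there are at most $r/\delta=O(n)$ of them. ■

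## 8 Conclusion

The certificate size of Horn CNF is governed by the ratio $m\nu/p$. It is quadratic in $m$ when this ratio is bounded, and it grows exponentially with the ratio. The table compares our bounds with those of Arias et al. (2004) for large $n$ and $n<m\le2^{n^\varepsilon}$. Every entry in the last column follows from Corollary 6.4.

| Hypothesis size $p$ | Arias et al. | This paper |
|---|---|---|
| $m$ | $\Omega(mn)$ | $2^{\Theta(n)}$ |
| $mn/k$, for $1\le k\le n$ | | between $\Omega(m^2)\,2^{\Omega(k)}$ and $O(m^2)\,2^{O(k)}$ |
| $\Theta(mn/\log m)$ | | $m^{\Theta(1)}$ |
| from $m(n+1)$ to any polynomial in $m$ | $O(m^2)$ | $\Theta(m^2)$ |

Three questions remain. The constants in the two exponents are far apart, and we have not tried to optimize them. The factor $m^2$ in the lower bound is not established when $m$ is as large as $2^{\Theta(n)}$. Lastly, Theorem 7.1 concerns only the number of queries, and we do not know whether hypotheses with $O(m+m\nu/\log(mn))$ clauses suffice for learning in polynomial time.
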